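\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{indentfirst}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\Large On the Trajectories of Control-Affine Urysohn Systems That Cannot Be
Generated by Full Consumption of the Control Resource}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{5mm}

\textbf{Abstract.}
A control-affine Urysohn integral equation with Lipschitz data satisfying a
contraction condition is studied. The controls lie in the ball of radius $r$ of
$L_q$, $1<q<\infty$, and the trajectories lie in $L_p$, $\frac1p+\frac1q=1$. The
trajectories generated by controls of norm exactly $r$ are known to be dense
among all trajectories; the others are called exceptional. It is proved that, up
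to homeomorphism, the possible sets of exceptional trajectories are exactly the
$G_\delta$ subsets of $\sigma$-compact metric spaces. For given $q$ and $r$, all
of them occur in one scalar bilinear equation with entire kernels as the factor
$\lambda\in(0,1]$ in front of the integral varies. The possible sets of values of
$\lambda$ without exceptional trajectories are exactly the coanalytic sets, and so
need not be Borel. Finally, for equations on $[0,1]$, the remaining resource is
spent by adding to the control a step function with at most $N\ge2$ jumps and
amplitude at most $H\ge 2r$. The least resulting deviation of the trajectory is
shown to have the exact order $H^{1-q}N^{-1/\max\{2,q\}}$ in the worst case over
controls and over control kernels of bounded $L_p$ norm.

\vspace{3mm}

\textbf{Keywords:} Urysohn equation, integral constraint, full consumption,
bilinear system, coanalytic set, lower bound.

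\section{Introduction}

An integral constraint on the control functions models a resource that is used up
during the process, such as fuel or energy (see, e.g., \cite{gus,kra}). For such
systems it matters whether anything is lost by considering only the controls that
spend the whole resource. Huseyin, Huseyin and Guseinov \cite{hhg} studied this
question for the integrable trajectories of a control-affine Urysohn equation.
They showed that spending the remaining resource on a set of small measure changes
the trajectory only slightly \cite[Theorem 3.1]{hhg}. They deduced that the set of
all trajectories is the closure of the set of trajectories generated with full
consumption \cite[Theorem 3.2]{hhg}. Results of the same kind for other classes of
integral and differential equations are given in \cite{ural,kor,hhg21,hhg22}.

Three questions remain. Which trajectories are added by the closure? When can the
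closure be omitted? How large, or how oscillatory, must a correction of the control
be in order to spend the resource with a prescribed accuracy? To our knowledge,
none of them has been answered. The closest model for our answer to the first
question comes from operator theory. Nikol'skaya \cite{nik} proved that the point
spectra of operators in a separable Hilbert space are exactly the $F_\sigma$ sets
(see also \cite{kal,nie}). The weak compactness argument in Proposition
\ref{p22}, and the idea of prescribing the set on which a family of operators has a
kernel, come from that theory. Here, however, the role of the spectral parameter is
played by the unknown trajectory. It has infinitely many coordinates, acts only by
pointwise multiplication, and depends on the operators being constructed.

Section 2 contains the assumptions and two restrictions that every system obeys.
Section 3 shows that there are no other restrictions of these types. One bilinear
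equation exhibits every permitted topological type of the added set (Theorem
\ref{t32}). The parameters for which the closure can be omitted form an arbitrary
coanalytic set, even for smooth differential equations in the plane (Theorem
\ref{t33}). Section 4 answers the third question for step corrections on $[0,1]$ by
an upper bound (Theorem \ref{t41}) and a matching worst-case lower bound (Theorem
\ref{t42}).

\section{Preliminaries}

We work in the setting of \cite{hhg}. Fix $q\in(1,\infty)$, its conjugate exponent
$p$, and $r>0$. The system is
\begin{equation}\label{sys}
x(\xi)=f(\xi,x(\xi))+\lambda\int_\Omega\big[K_1(\xi,s,x(s))+K_2(\xi,s,x(s))u(s)\big]ds,
\end{equation}
where $x(\xi)\in\mathbb R^n$, $u(s)\in\mathbb R^m$, and $\Omega\subset\mathbb R^d$
is a compact set of Lebesgue measure $\mu(\Omega)>0$. Put
\[
U=\{u\in L_q(\Omega;\mathbb R^m):\|u\|_q\le r\},\qquad
U^\circ=\{u\in U:\|u\|_q<r\}.
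\]
The set $U$ of admissible controls always carries the weak topology. It is then
compact and metrizable, and $U^\circ$ is $\sigma$-compact.

The functions $f,K_1,K_2$ are measurable for each fixed $x$ and are $p$-integrable
for $x=0$. The following conditions are imposed, the Lipschitz inequalities holding
for almost all (a.a.) $\xi$ or $(\xi,s)$ and all $x,z\in\mathbb R^n$.

\vspace{2mm}
\textbf{2.A.} $\|f(\xi,x)-f(\xi,z)\|\le\kappa_0\|x-z\|$.

\vspace{2mm}
\textbf{2.B.} $\|K_1(\xi,s,x)-K_1(\xi,s,z)\|\le\gamma_1(\xi,s)\|x-z\|$, where
\[
\kappa_1=\Big(\int_\Omega\|\gamma_1(\xi,\cdot)\|_q^p\,d\xi\Big)^{1/p}<\infty .
\]

\textbf{2.C.} $\|K_2(\xi,s,x)-K_2(\xi,s,z)\|\le\kappa_2\|x-z\|$.

\vspace{2mm}
\textbf{2.D.} $6^{p-1}\big[\kappa_0^p+\kappa_1^p+r^p\kappa_2^p\mu(\Omega)\big]<1$.

\vspace{2mm}
Condition 2.D is that of \cite{hhg} for $\lambda=1$, which can always be arranged
by rescaling the kernels. It implies the condition of \cite{hhg} for every
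$\lambda\in[0,1]$, and $\lambda$ will range over this interval. A trajectory
generated by $u\in U$ is a function $x\in L_p(\Omega;\mathbb R^n)$ for which
(\ref{sys}) holds almost everywhere.

Let $F(\lambda,x,u)$ be the right-hand side of (\ref{sys}). For $x\in L_p$ define
$T(x):L_q\to L_p$ by
\[
(T(x)v)(\xi)=\int_\Omega K_2(\xi,s,x(s))v(s)\,ds .
\]
By H\"older's inequality, the norm of an integral operator from $L_q$ to $L_p$ is at
most the $L_p$ norm of its kernel. Degenerate kernels are dense in
$L_p(\Omega\times\Omega)$, so $T(x)$ is compact. Moreover,
\begin{equation}\label{Tlip}
\|T(x)-T(z)\|\le\kappa_2\mu(\Omega)^{1/p}\|x-z\|_p .
\end{equation}

Existence and uniqueness in the next proposition are due to \cite{hus}, and weak
continuity of this kind is classical for bilinear systems \cite{bms}. The short
proof is included for completeness.

\begin{proposition}\label{p21}
Each pair $(\lambda,u)\in[0,1]\times U$ determines exactly one trajectory
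$\Phi(\lambda,u)$, and the map $\Phi:[0,1]\times U\to L_p$ is continuous. If
$x=\Phi(\lambda,u)$ and $v\in U$, then
\begin{equation}\label{stab}
\|\Phi(\lambda,v)-x\|_p\le\frac{\lambda}{1-2^{-1/q}}\,\|T(x)(v-u)\|_p .
\end{equation}
\end{proposition}

\begin{proof}
By H\"older's inequality and Conditions 2.A--2.D, the map $F(\lambda,\cdot,u)$ acts
in $L_p$ with Lipschitz constant at most
\[
\kappa_0+\kappa_1+r\kappa_2\mu(\Omega)^{1/p}<3^{1/q}6^{-1/q}=2^{-1/q}.
\]
It therefore has a unique fixed point. For $x=\Phi(\lambda,u)$ and any
$(\lambda',v)\in[0,1]\times U$, the same estimate gives
\[
(1-2^{-1/q})\|\Phi(\lambda',v)-x\|_p\le\|F(\lambda',x,v)-F(\lambda,x,u)\|_p .
\]
For $\lambda'=\lambda$ this is (\ref{stab}). Since $T(x)$ is compact, the right-hand
side tends to zero as $(\lambda',v)\to(\lambda,u)$.
\end{proof}

For $\lambda\in(0,1]$ put
\[
\mathbf X(\lambda)=\Phi(\lambda,U),\qquad
\mathbf X^*(\lambda)=\Phi(\lambda,U\setminus U^\circ),\qquad
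\mathbf E(\lambda)=\mathbf X(\lambda)\setminus\mathbf X^*(\lambda).
\]
Theorem 3.2 of \cite{hhg} states that
$\mathbf X(\lambda)=cl\,\mathbf X^*(\lambda)$. We call $\mathbf E(\lambda)$ the
\emph{exceptional set}. The closure can be omitted exactly when $\lambda$ belongs to
\[
\Lambda_*=\{\lambda\in(0,1]:\mathbf E(\lambda)=\emptyset\}.
\]

Let $\mathcal E$ be the class of spaces homeomorphic to a $G_\delta$ subset of a
$\sigma$-compact metric space. It contains all complete separable metric spaces and
all $\sigma$-compact ones. A subset of $(0,1]$ is \emph{analytic} if it is the
projection of a Borel subset of $(0,1]\times P$ for a Polish space $P$.
Equivalently, it is the projection of a closed subset of
$(0,1]\times\mathbb N^{\mathbb N}$. Complements of analytic sets are called
\emph{coanalytic}, and some of them are not Borel (see \cite[Section 14]{kec}).
Finally, put
\[
J=\{(\lambda,u)\in(0,1]\times U:\ T(\Phi(\lambda,u))\text{ is injective}\},\qquad
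J_\lambda=\{u:(\lambda,u)\in J\}.
\]

\begin{proposition}\label{p22}
The set $J$ is a $G_\delta$ set, and for $\lambda\in(0,1]$ the map
$\Phi(\lambda,\cdot)$ is a homeomorphism of $J_\lambda\cap U^\circ$ onto
$\mathbf E(\lambda)$. Consequently, $\mathbf E(\lambda)\in\mathcal E$ and
$\Lambda_*$ is coanalytic.
\end{proposition}

\begin{proof}
By (\ref{Tlip}), Proposition \ref{p21} and the compactness of the operators $T(x)$,
the map $(\lambda,u,v)\mapsto T(\Phi(\lambda,u))v$ is continuous on the
$\sigma$-compact space $(0,1]\times U\times(U\setminus\{0\})$. Its zero set is
$\sigma$-compact and projects onto the complement of $J$. Hence $J$ is a $G_\delta$
set.

Let $x=\Phi(\lambda,u)$. A control $v\in U$ generates $x$ if and only if
$T(x)(v-u)=0$. If $T(x)w=0$ for some $w\ne0$, then the line $u+\mathbb Rw$ contains a
control of norm $r$, so $x\in\mathbf X^*(\lambda)$. If $T(x)$ is injective, then $u$
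is the only control generating $x$. Thus $\Phi(\lambda,\cdot)$ is a continuous
bijection of $J_\lambda\cap U^\circ$ onto $\mathbf E(\lambda)$.

If $\Phi(\lambda,u_j)\to\Phi(\lambda,u)\in\mathbf E(\lambda)$, then every cluster
point of $(u_j)$ in the compact space $U$ generates $\Phi(\lambda,u)$, and so equals
$u$. The inverse map is therefore continuous. Lastly, $(0,1]\setminus\Lambda_*$ is the
projection of the Borel set $J\cap((0,1]\times U^\circ)$.
\end{proof}

\section{Structure of the Exceptional Set}

If $K_2$ does not depend on $x$, Proposition \ref{p22} leaves two possibilities:
$\mathbf E(\lambda)$ is empty for all $\lambda$, or it equals
$\Phi(\lambda,U^\circ)$ for all $\lambda$. The next simplest case is the scalar
bilinear equation
\begin{equation}\label{bil}
x(\xi)=\lambda\int_0^1\Big[1+\big(A(\xi,s)+B(\xi,s)x(s)\big)u(s)\Big]ds,
\qquad \xi\in[0,1].
\end{equation}
Fix an arbitrarily small $\eta\in(0,\frac1{6r}]$. We call $A,B$ \emph{small entire
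kernels} if they are entire functions on $\mathbb C^2$ that are real-valued and
bounded in modulus by $\eta$ on $[0,1]^2$. For such kernels (\ref{bil}) satisfies
Conditions 2.A--2.D with $\kappa_0=\kappa_1=0$ and $\kappa_2=\eta$. The kernels
constructed below may depend on $q$, $r$ and $\eta$.

For $\omega\in\mathbb Z$ put
\[
c_\omega(s)=\cos\pi\omega s,\qquad \hat v(\omega)=\int_0^1v(s)c_\omega(s)\,ds .
\]
These coefficients determine $v\in L_q$, and $|\hat v(\omega)|\le\|v\|_q$. A function
$v$ is \emph{symmetric}, $v(1-s)=v(s)$, if and only if $\hat v$ vanishes at the odd
integers. It is \emph{antisymmetric}, $v(1-s)=-v(s)$, if and only if $\hat v$
vanishes at the even integers. Let $W$ be the compact set of symmetric controls in
$U$.

We use two sparse sets of frequencies, one odd and one even:
\[
\Sigma=\{5^{2i}:i\ge1\},\qquad \rho_0=0,\quad \rho_i=2\cdot5^{2i+1}\quad(i\ge1).
\]
Put $\varphi_0=1$, $\varphi_i=2c_{\rho_i}$ for $i\ge1$, and
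\[
Q=\Big\{x=\sum_{i\ge0}t_i\varphi_i:\ |t_i|\le2^{-i}\Big\}.
\]
The set $Q$ is compact in $C[0,1]$. Its elements are symmetric and bounded in
modulus by $3$, and their coordinates are $t_i=\hat x(\rho_i)$.

\begin{proposition}\label{p31}
Let $\Gamma\ne Q$ be a $G_\delta$ subset of $Q$. There are real antisymmetric cosine
polynomials $a_j,b_j$, $j\ge1$, with the following property. For $x\in Q$, the
equations
\begin{equation}\label{eqs}
\int_0^1\big(a_j(s)+b_j(s)x(s)\big)v(s)\,ds=0,\qquad j\ge1,
\end{equation}
have a nonzero antisymmetric solution $v\in L_q$ if and only if $x\notin\Gamma$.
\end{proposition}

\begin{proof}
We first show that pointwise multiplication by $x$ gives access to each coordinate
$t_i$ separately. Suppose that $\hat v(\omega)=0$ whenever $|\omega|\notin\Sigma$.
Then
\begin{equation}\label{mult}
\int_0^1c_{\sigma+\rho_i}(s)x(s)v(s)\,ds=t_i\,\hat v(\sigma),\qquad
\sigma\in\Sigma,\ i\ge0 .
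\end{equation}
Indeed, the integral equals
\[
t_0\hat v(\sigma+\rho_i)+\sum_{j\ge1}t_j\big[\hat v(\sigma+\rho_i+\rho_j)
+\hat v(\sigma+\rho_i-\rho_j)\big].
\]
A term can be nonzero only if $\sigma\pm\tilde\sigma+\rho_i\pm\rho_j=0$ for some
$\tilde\sigma\in\Sigma$, where $j=0$ for the first term. This is a vanishing
combination of powers of $5$ with integer coefficients of modulus at most $4$. All
these coefficients are zero, since the lowest nonzero one would be divisible by $5$.
The even powers give $\tilde\sigma=\sigma$, and the odd powers give
$\rho_i\pm\rho_j=0$. Only the term $t_i\hat v(\sigma)$ remains.

Write $Q\setminus\Gamma=\bigcup_{k\ge1}C_k$ with nonempty compact sets $C_k$. Let
$\alpha=(\alpha_0,\alpha_1,\dots)$ run over the finitely supported sequences of
nonnegative integers, and let $e_i$ be the $i$-th unit sequence. Put
$\pi_\alpha(x)=\prod_i(t_i/2)^{\alpha_i}$. Then
\begin{equation}\label{summ}
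\sum_\alpha|\pi_\alpha(x)|\le\prod_{i\ge0}(1-2^{-i-1})^{-1}<\infty .
\end{equation}
By the Stone--Weierstrass theorem, for $k,l\ge1$ there are finite sums
$P_{k,l}=\sum_\alpha p_{k,l,\alpha}\pi_\alpha$ such that
\begin{equation}\label{SW}
|P_{k,l}(x)-l\operatorname{dist}(x,C_k)|\le2^{-l},\qquad x\in Q .
\end{equation}

Label the elements of $\Sigma$ bijectively by the symbols $\sigma(k,\alpha)$ and
$\sigma'(k,l)$. Take for (\ref{eqs}) an enumeration of the equations
\begin{align}
\hat v(\omega)&=0\qquad(\omega>0\text{ odd},\ \omega\notin\Sigma),\label{e1}\\
\hat v(\sigma(k,\alpha+e_i))&=\frac12\int_0^1c_{\sigma(k,\alpha)+\rho_i}(s)x(s)v(s)\,ds,
\label{e2}\\
\hat v(\sigma'(k,l))&=\sum_\alpha p_{k,l,\alpha}\,\hat v(\sigma(k,\alpha)),\label{e3}
\end{align}
taken over all values of the indices. Each of them has the form (\ref{eqs}), with
$a_j,b_j$ involving only finitely many frequencies, all odd.

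Let $v$ be antisymmetric and satisfy (\ref{e1}), and put $z_k=\hat v(\sigma(k,0))$.
By (\ref{mult}), equations (\ref{e2}) and (\ref{e3}) are together equivalent to
\begin{equation}\label{sol}
\hat v(\sigma(k,\alpha))=\pi_\alpha(x)z_k,\qquad
\hat v(\sigma'(k,l))=P_{k,l}(x)z_k\qquad\text{for all }k,l,\alpha .
\end{equation}

If $x\in\Gamma$, then by (\ref{SW}) we have $P_{k,l}(x)\to\infty$ as $l\to\infty$, for
every $k$. Since $\hat v$ is bounded, all $z_k$ vanish, and hence $v=0$.

If $x\in C_k$, take $z_k=1$ and $z_{k'}=0$ for $k'\ne k$. By (\ref{summ}) and
(\ref{SW}), the numbers prescribed in (\ref{sol}) are absolutely summable. Therefore
$v=2\sum_{\sigma\in\Sigma}\hat v(\sigma)c_\sigma$ is a nonzero continuous
antisymmetric solution.
\end{proof}

\begin{theorem}\label{t31}
For every $G_\delta$ set $G\subset(0,1]\times W$ there are small entire kernels
$A,B$ such that $J=G$ for the system (\ref{bil}).
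\end{theorem}

\begin{proof}
The trajectories of the symmetric controls will be fixed first. The equations
(\ref{eqs}) will then be inserted into the kernels without changing these
trajectories.

Let $D_j=\{(\xi,s)\in\mathbb C^2:|\xi|\le j,\ |s|\le j\}$ for $j\ge1$. Choose
$\delta_j>0$ so that
\[
r\delta_j\le2^{-2j},\qquad
\delta_j|\varphi_{2j}(\xi)c_{2j-2}(s)|\le\eta2^{-j-1}\ \text{ on }D_j .
\]
Define a continuous map $\Psi:[0,1]\times W\to Q$ by
\[
\Psi(\lambda,u)=\lambda+\lambda\sum_{j\ge1}\delta_j\hat u(2j-2)\varphi_{2j}.
\]
The function $\Psi(\lambda,u)$ determines $\lambda$, which is its mean value. If
$\lambda>0$, it also determines all even coefficients of $u$, and hence $u$ itself. It
follows that
\[
\Gamma:=\Psi(G)=\Psi([0,1]\times W)\setminus\Psi\big(([0,1]\times W)\setminus G\big).
\]
This is a compact set with a $\sigma$-compact set removed, so it is a $G_\delta$
subset of $Q$. Also $0\notin\Gamma$.

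Take $a_j,b_j$ from Proposition \ref{p31}, and choose $\varepsilon_j>0$ so that
\begin{gather*}
r\varepsilon_j\big(\|a_j\|_\infty+3\|b_j\|_\infty\big)\le2^{-2j+1},\\
\varepsilon_j|\varphi_{2j-1}(\xi)|\big(|a_j(s)|+|b_j(s)|\big)\le\eta2^{-j-1}
\ \text{ on }D_j .
\end{gather*}
The series
\begin{align*}
A(\xi,s)&=\sum_{j\ge1}\big[\delta_j\varphi_{2j}(\xi)c_{2j-2}(s)
+\varepsilon_j\varphi_{2j-1}(\xi)a_j(s)\big],\\
B(\xi,s)&=\sum_{j\ge1}\varepsilon_j\varphi_{2j-1}(\xi)b_j(s)
\end{align*}
converge locally uniformly in $\mathbb C^2$ and define small entire kernels. For
$x\in Q$ and $v\in L_q$ we have
\begin{equation}\label{Tx}
T(x)v=\sum_{j\ge1}\delta_j\hat v(2j-2)\varphi_{2j}
+\sum_{j\ge1}\varepsilon_j\Big(\int_0^1(a_j+b_jx)v\,ds\Big)\varphi_{2j-1}.
\end{equation}

By the choice of $\delta_j$ and $\varepsilon_j$, the contraction
$x\mapsto\lambda+\lambda T(x)u$ maps $Q$ into itself for all
$(\lambda,u)\in[0,1]\times U$. Since $Q$ is closed in $L_p$, every trajectory lies in
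$Q$. For $x\in Q$ the functions $a_j+b_jx$ are antisymmetric, so the second sum in
(\ref{Tx}) vanishes for symmetric $v$. Hence
\begin{equation}\label{PhiPsi}
\Phi=\Psi\quad\text{on }[0,1]\times W .
\end{equation}
Furthermore, (\ref{Tx}) shows that $T(x)v=0$ if and only if $v$ is antisymmetric and
satisfies (\ref{eqs}). Thus, for $x\in Q$, the operator $T(x)$ is injective if and
only if $x\in\Gamma$.

Together with (\ref{PhiPsi}), this gives $G\subset J$. Conversely, let
$(\lambda,u)\in J$ and $x=\Phi(\lambda,u)$. Then $x\in\Gamma$, so
$x=\Phi(\lambda',u')$ for some $(\lambda',u')\in G$. Comparing mean values gives
$\lambda'=\lambda$. Hence $T(x)(u-u')=0$, and $u=u'$ by injectivity. Therefore
$J\subset G$.
\end{proof}

The strict inequality in the definition of $U^\circ$ allows us to pass from
$G_\delta$ sets to the whole class $\mathcal E$.

\begin{proposition}\label{p32}
Every $Y\in\mathcal E$ is homeomorphic to $V\cap U^\circ$ for some $G_\delta$ set
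$V\subset W$.
\end{proposition}

\begin{proof}
Assume that $Y\ne\emptyset$. A $\sigma$-compact metric space embeds in the Hilbert
cube $Z=[0,1]^{\mathbb N}$. We may therefore suppose that $Y=S\cap Y'$, where $Y'$ is a
$G_\delta$ subset of $Z$ and $S=\bigcup_{k\ge1}S_k$ with nonempty compact sets
$S_k\subset Z$. Put $\psi_{k,l}(z)=\min\{1,l\operatorname{dist}(z,S_k)\}$ for $l\ge0$.
Let $g_1,g_2,\dots$ enumerate the continuous nonnegative functions
\[
2^{-i-1}z_i,\qquad2^{-i-1}(1-z_i),\qquad
2^{-k-1}\big(\psi_{k,l}(z)-\psi_{k,l-1}(z)\big),\qquad i,k,l\ge1 .
\]
They separate the points of $Z$, and
\[
\sum_jg_j(z)=\frac12+\sum_{k:\,z\notin S_k}2^{-k-1}\le1,
\]
with strict inequality exactly when $z\in S$.

Choose symmetric functions $w_j$ with disjoint supports and $\|w_j\|_q=1$. Define
\[
h(z)=r\sum_jg_j(z)^{1/q}w_j\in W .
\]
The closed span of the $w_j$ is isometric to $\ell_q$, where bounded coordinatewise
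convergence is weak convergence. Hence $h$ is continuous. It is also injective, so it
is a homeomorphism of $Z$ onto a compact subset of $W$. Moreover, $h(z)\in U^\circ$ if
and only if $z\in S$. Thus $V=h(Y')$ is a $G_\delta$ subset of $W$, and
$V\cap U^\circ=h(Y)$.
\end{proof}

\begin{theorem}\label{t32}
A topological space is homeomorphic to an exceptional set of some system satisfying
Conditions 2.A--2.D if and only if it belongs to $\mathcal E$. Moreover, there is one
pair of small entire kernels $A,B$ such that every $Y\in\mathcal E$ is homeomorphic to
the exceptional set $\mathbf E(\lambda)$ of (\ref{bil}) for some $\lambda\in(0,1]$.
\end{theorem}

\begin{proof}
Necessity is part of Proposition \ref{p22}. For the remaining assertions we use the
standard universal $G_\delta$ set (cf.\ \cite[Section 22]{kec}). Let $O_1,O_2,\dots$ be
a base of $W$. Identify a Cantor set $C\subset(0,1]$ with
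$\{0,1\}^{\mathbb N\times\mathbb N}$, writing $\lambda=(\lambda_{k,l})$, and put
\[
G=\bigcap_{k\ge1}\bigcup_{l\ge1}\{\lambda\in C:\lambda_{k,l}=1\}\times O_l .
\]
This is a $G_\delta$ subset of $(0,1]\times W$, and every $G_\delta$ subset of $W$ is
one of its sections. Take $A,B$ from Theorem \ref{t31}. Given $Y\in\mathcal E$, take
$V$ from Proposition \ref{p32} and $\lambda\in C$ with $J_\lambda=V$. By Proposition
\ref{p22}, $\mathbf E(\lambda)$ is homeomorphic to $V\cap U^\circ$, and hence to $Y$.
\end{proof}

\begin{theorem}\label{t33}
For a set $\Lambda\subset(0,1]$ the following statements are equivalent.
\begin{enumerate}
\item[(a)] $\Lambda$ is coanalytic.
\item[(b)] $\Lambda=\Lambda_*$ for some system satisfying Conditions 2.A--2.D.
\item[(c)] $\Lambda=\Lambda_*$ for some system (\ref{bil}) with small entire kernels.
\item[(d)] $\Lambda=\Lambda_*$ for some system
\begin{equation}\label{ode}
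\dot x_1=\lambda,\qquad \dot x_2=\lambda g(t,x_1,x_2)u,\qquad x(0)=0,\quad t\in[0,1],
\end{equation}
with scalar control and $g\in C^\infty(\mathbb R^3)$, whose integral form satisfies
Conditions 2.A--2.D.
\end{enumerate}
\end{theorem}

\begin{proof}
Each of (c) and (d) implies (b), and (b) implies (a) by Proposition \ref{p22}. Assume
(a), and let $(0,1]\setminus\Lambda$ be the projection of a closed set
$\mathcal F\subset(0,1]\times\mathbb N^{\mathbb N}$.

To obtain (c), identify $\mathbb N^{\mathbb N}$ with the irrational numbers of $(0,r)$,
regarded as constant controls. Then $\mathcal F$ becomes a $G_\delta$ subset of
$(0,1]\times W$ contained in $(0,1]\times U^\circ$. Theorem \ref{t31} gives a system
with $J=\mathcal F$, and $\Lambda_*=\Lambda$ by Proposition \ref{p22}.

We turn to (d). Let $b|k$ denote the first $k$ terms of $b\in\mathbb N^{\mathbb N}$.
For $a\in\mathbb N^k$, $k\ge1$, let $P_a$ be the open $2^{-k}$-neighbourhood in
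$(0,\infty)$ of the possibly empty set
\[
\{\lambda:(\lambda,b)\in\mathcal F\text{ for some }b\text{ with }b|k=a\}.
\]
Since $\mathcal F$ is closed, for $\lambda\in(0,1]$ we have
\begin{equation}\label{sus}
(\lambda,b)\in\mathcal F\iff\lambda\in P_{b|k}\ \text{ for all }k .
\end{equation}

Starting from $\Delta_\emptyset=[0,1]$, place in the interior of each $\Delta_a$ a
sequence of disjoint nondegenerate closed intervals
$\Delta_{(a,1)},\Delta_{(a,2)},\dots$, ordered from left to right. Any two intervals of
level $k$ are then separated by an open gap that meets no interval of level $k$. Put
$s_k=1-2^{-k}$ and
\[
O=\bigcup_{k\ge1}\bigcup_{a\in\mathbb N^k}\big\{(t,\lambda t,\lambda y):
s_k<t<s_{k+1},\ \lambda\in P_a,\ y\in\operatorname{int}\Delta_a\big\}.
\]
The set $O\subset\mathbb R^3$ is open and bounded. Choose a smooth function $g_1\ge0$
that is positive exactly on $O$, scaled to have Lipschitz constant at most
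$\frac1{6r}$. Choose a smooth function $g_0(t)\ge0$ that is positive exactly on
$(0,\frac12)$ and has integral $2/r$. Put $g=g_0+g_1$.

The integral form of (\ref{ode}) satisfies Conditions 2.A--2.D with
$\kappa_0=\kappa_1=0$ and $\kappa_2=\frac1{6r}$. Here
\[
(T(x)v)(\xi)=\Big(0,\int_0^\xi g(t,x(t))v(t)\,dt\Big),
\]
so $T(x)$ is injective if and only if $g(t,x(t))\ne0$ for a.a.\ $t$.

Let $(\lambda,b)\in\mathcal F$, and take $y\in\bigcap_k\Delta_{b|k}$. This point lies in
the interior of each $\Delta_{b|k}$. The control equal to $ry/2$ on $[0,\frac12]$ and
to zero afterwards belongs to $U^\circ$, and it gives $x(t)=(\lambda t,\lambda y)$ for
$t\ge\frac12$. Then $g(t,x(t))>0$ outside a countable set, so
$x\in\mathbf E(\lambda)$.

Conversely, let $x\in\mathbf E(\lambda)$ and $y(t)=x_2(t)/\lambda$. For a.a.\
$t\in(s_k,s_{k+1})$ there is $a\in\mathbb N^k$ with $\lambda\in P_a$ and
$y(t)\in\Delta_a$. A continuous function needs an open set of times to cross a gap, so
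only one such $a=a^k$ occurs. By continuity,
$y([s_k,s_{k+1}])\subset\Delta_{a^k}$. Since
$y(s_{k+1})\in\Delta_{a^k}\cap\Delta_{a^{k+1}}$, the sequence $a^{k+1}$ extends $a^k$.
Thus $a^k=b|k$ for a single $b$, and $(\lambda,b)\in\mathcal F$ by (\ref{sus}). Hence
$\Lambda_*=\Lambda$.
\end{proof}

\begin{corollary}
For suitable values of $\lambda$, the exceptional set of the equation in Theorem
\ref{t32} consists of any prescribed finite number of trajectories, or is a Cantor set.
For another value, $\mathbf X^*(\lambda)$ is neither an $F_\sigma$ nor a $G_\delta$
subset of $\mathbf X(\lambda)$. There are also systems of each of the forms
(\ref{bil}) and (\ref{ode}), satisfying Conditions 2.A--2.D, for which the equality
$\mathbf X(\lambda)=\mathbf X^*(\lambda)$ is not a Borel condition on $\lambda$.
\end{corollary}

\begin{proof}
Only the second assertion needs comment. The space
$Y=([0,1]\cap\mathbb Q)\cup([2,3]\setminus\mathbb Q)$ belongs to $\mathcal E$ and is
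neither completely metrizable nor $\sigma$-compact. A copy of $Y$ in the compact space
$\mathbf X(\lambda)$ is therefore neither $G_\delta$ nor $F_\sigma$, and the same is
true of its complement.
\end{proof}

\section{Sharp Order of the Robustness}

For an exceptional trajectory, spending the remaining resource always causes a
deviation. The proof of \cite[Theorem 3.2]{hhg} makes this deviation small by a constant
pulse on a set of small measure, at the price of a large amplitude. We now determine
what can be achieved when both the amplitude and the number of switchings are limited.

Throughout this section $\Omega=[0,1]$, and $\lambda\in(0,1]$ is fixed. Let $N\ge2$ be an
integer and $H\ge2r$. Denote by $\mathcal S(N,H)$ the set of step functions
$w:[0,1]\to\mathbb R^m$ with at most $N$ jumps and $\|w\|_\infty\le H$. The positions of
the jumps are free. For $u\in U$ put
\[
d_{N,H}(u)=\inf\big\{\|\Phi(\lambda,u+w)-\Phi(\lambda,u)\|_p:\
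w\in\mathcal S(N,H),\ \|u+w\|_q=r\big\}.
\]
Put also
\begin{gather*}
R(N,H)=r\Big(\frac rH\Big)^{q-1}N^{-1/\max\{2,q\}},\\
\Theta=\sup_{x\in\mathbf X(\lambda)}
\Big(\int_0^1\!\!\int_0^1\|K_2(\xi,s,x(s))\|^p\,ds\,d\xi\Big)^{1/p}.
\end{gather*}
The number $\Theta$ is finite by Condition 2.C and the compactness of
$\mathbf X(\lambda)$.

Let $\tau=\min\{2,p\}$, so that $1-1/\tau=1/\max\{2,q\}$. We use the classical fact that
$L_p$ has type $\tau$, a consequence of the Khintchine--Kahane inequality (see
\cite[Section 6.2]{alb}). It gives a constant $B_p$, depending only on $p$, such that any
$y_1,\dots,y_k\in L_p([0,1];\mathbb R^n)$ admit signs $\epsilon_i=\pm1$ with
\begin{equation}\label{type}
\Big\|\sum_i\epsilon_iy_i\Big\|_p\le B_p\Big(\sum_i\|y_i\|_p^\tau\Big)^{1/\tau}.
\end{equation}

\begin{theorem}\label{t41}
There is a constant $C(q)$ such that, for every system on $[0,1]$ satisfying Conditions
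2.A--2.D and all $u\in U$, $N\ge2$, $H\ge2r$,
\[
d_{N,H}(u)\le C(q)\,\lambda\,\Theta\,R(N,H).
\]
\end{theorem}

\begin{proof}
Let $x=\Phi(\lambda,u)$. Fix a unit vector $e\in\mathbb R^m$ and put
$\phi(s)=\|K_2(\cdot,s,x(s))e\|_p$, so that $\int_0^1\phi\,ds\le\Theta$. Let $L$ be the
integer part of $(H/2r)^q$. Then $L\ge\frac12(H/2r)^q$, and some interval $I\subset[0,1]$
of length $1/L$ satisfies $\int_I\phi\,ds\le\Theta/L$.

Divide $I$ into $N-1$ intervals carrying equal integrals of $\phi$, and let $\chi_i$ be
their indicator functions. By Minkowski's inequality, the functions $y_i=T(x)(\chi_ie)$
satisfy $\|y_i\|_p\le\Theta/(L(N-1))$. Take the signs from (\ref{type}) and put
$w_0=H\sum_i\epsilon_i\chi_ie\in\mathcal S(N,H)$. Then
\[
\|T(x)w_0\|_p\le B_p\,\Theta\,\frac HL\,(N-1)^{1/\tau-1}\le2^{q+2}B_p\,\Theta\,R(N,H).
\]
Since $\|w_0\|_q=HL^{-1/q}\ge2r$, we have $\|u+w_0\|_q\ge r\ge\|u\|_q$. Hence
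$\|u+tw_0\|_q=r$ for some $t\in[0,1]$. It remains to apply (\ref{stab}) with $v=u+tw_0$.
\end{proof}

The estimate cannot be improved, even for scalar linear systems
\begin{equation}\label{lin}
x(\xi)=\lambda\int_0^1K(\xi,s)u(s)\,ds,\qquad\|K\|_{L_p([0,1]^2)}\le1 .
\end{equation}
These satisfy Conditions 2.A--2.D with $\kappa_0=\kappa_1=\kappa_2=0$, and have
$\Theta\le1$.

\begin{theorem}\label{t42}
There is a constant $c(q)>0$ with the following properties.
\begin{enumerate}
\item[(a)] For every $N\ge2$ and $H\ge2r$ there is a system (\ref{lin}) such that
\[
d_{N,H}(0)\ge c(q)\,\lambda\,R(N,H).
\]
\item[(b)] There is one system (\ref{lin}) such that, for all $N\ge2$ and $H\ge2r$,
\[
d_{N,H}(0)\ge
\frac{2^{-q-2}c(q)\,\lambda\,R(N,H)}{\lceil\log_2N\rceil^2\,\lceil\log_2(H/r)\rceil^2}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Choose a sequence of functions $\zeta_\nu$ of norm one in $L_p[0,1]$ such that
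\begin{equation}\label{low}
\Big\|\sum_\nu\beta_\nu\zeta_\nu\Big\|_p\ge\Big(\sum_\nu|\beta_\nu|^\tau\Big)^{1/\tau}
\end{equation}
for all finite real combinations, and hence for all convergent series. For $p\le2$ take
functions with disjoint supports. For $p>2$ take the Rademacher functions and use
$\|\cdot\|_p\ge\|\cdot\|_2$.

A correction may spend the resource at any amplitude up to $H$, so the kernel will have
one block for each dyadic amplitude. Let $\theta=2^{(q-1)/2}-1$. For $j\ge1$ put
\[
h_j=2^{-j}H,\qquad\theta_j=\theta\,2^{-j(q-1)/2},\qquad
\mu_j=\theta_j\Big(\frac r{2h_j}\Big)^q,\qquad
M_j=\Big\lceil\frac{2N}{\mu_j}\Big\rceil .
\]
Then $\sum_j\theta_j=1$. Divide $[0,1]$ into $M_j$ equal cells with indicator functions
$\chi_{j,i}$. Assign distinct members $\zeta_{j,i}$ of the sequence $(\zeta_\nu)$ to the
pairs $(j,i)$, and define
\[
K(\xi,s)=\sum_{j\ge1}\theta_j\sum_{i=1}^{M_j}\zeta_{j,i}(\xi)\chi_{j,i}(s).
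\]
Each inner sum has $L_p$ norm one, so $\|K\|_p\le1$.

Let $w\in\mathcal S(N,H)$ with $\|w\|_q=r$, and put
$\Omega_j=\{s:h_j<|w(s)|\le2h_j\}$. We have
\[
\sum_j(2h_j)^q\mu(\Omega_j)\ge r^q=\sum_j(2h_j)^q\mu_j .
\]
Hence $\mu(\Omega_j)\ge\mu_j$ for some $j$. For this $j$ we have $\mu_j\le1$, and so
$M_j\le3N/\mu_j$.

The set $\Omega_j$ meets at least $\mu_jM_j\ge2N$ cells of the $j$-th partition in positive
measure. At most $N$ of them have a jump of $w$ in their interior. Thus there are at least
$N$ cells on each of which $w$ is a constant of modulus greater than $h_j$. The corresponding
coefficients of $\zeta_{j,i}$ in $\Phi(\lambda,w)$ have modulus at least
$\lambda\theta_jh_j/M_j$. By (\ref{low}),
\[
\|\Phi(\lambda,w)\|_p\ge\frac{\lambda\theta_jh_j}{M_j}\,N^{1/\tau}
\ge\frac{\lambda\,\theta_j^2\,r^qh_j^{1-q}}{3\cdot2^q}\,N^{1/\tau-1}
=\frac{\theta^2}{3\cdot2^q}\,\lambda\,R(N,H).
\]
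Since $\Phi(\lambda,0)=0$, this proves (a) with $c(q)=\theta^2/(3\cdot2^q)$.

For (b), let $K^{k,l}$ be the kernel constructed above for $N=2^k$ and $H=2^lr$, where
$k,l\ge1$. Use disjoint subsequences of $(\zeta_\nu)$ for different pairs $(k,l)$, and put
\[
K=\frac14\sum_{k,l\ge1}(kl)^{-2}K^{k,l}.
\]
Then $\|K\|_p\le1$. Given $N$ and $H$, take $k=\lceil\log_2N\rceil$ and
$l=\lceil\log_2(H/r)\rceil$. We have
\[
\mathcal S(N,H)\subset\mathcal S(2^k,2^lr),\qquad R(2^k,2^lr)\ge2^{-q}R(N,H).
\]
The preceding estimate, applied to the coefficients belonging to $K^{k,l}$, gives (b).
\end{proof}

\begin{corollary}
Let $N\ge2$ and $H\ge2r$. The supremum of $d_{N,H}(u)$, taken over all $u\in U$ and all
systems on $[0,1]$ that satisfy Conditions 2.A--2.D and $\Theta\le1$, lies between
$c(q)\lambda R(N,H)$ and $C(q)\lambda R(N,H)$.
\end{corollary}

\end{document}
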